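\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bs}{\mathfrak{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Cu}{\mathbf{C}}
\newcommand{\burk}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\Rad}{\widehat{\mathbf{Rad}}}
\newcommand{\RC}{\mathbf{RC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Empirical Rademacher regret beyond UMD: The trace norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

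\begin{document}
\maketitle

\begin{abstract}
Foster, Rakhlin and Sridharan bounded the regret of online learning by the \emph{empirical Rademacher complexity} of the observed sequence times the UMD constant of the underlying norm. For Schatten $p$-norms this constant deteriorates as $p\to1$, and for the trace class it is infinite. We show that no such loss is necessary. For every $p\in[1,2]$ we give a deterministic polynomial-time algorithm whose regret is at most an \emph{absolute constant} times the empirical Rademacher complexity, with no additive term. The case $p=1$ is learning over the spectral norm ball. There the guarantee is optimal sequence by sequence up to a constant, and can be smaller than the one-sided Shampoo guarantees by a factor of order $\sqrt d$.

The main tool is an online rule that splits each gradient into a row part and a column part, and is constant-competitive with the best splitting in hindsight. It also shows that the trace class has the decoupling property, answering a 2007 question of Cox and Veraar. Finally, we determine the order of the best factor for online linear optimization for all $p\in[1,\infty]$.
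\end{abstract}

\section{Introduction}

In \emph{online linear optimization} over a Banach space $(\Bs,\nrm{\cdot})$, a learner picks $w_t$ in the dual unit ball and then observes a gradient $g_t\in\Bs$. Its regret, and the empirical Rademacher complexity of the gradients, are
\[
\Reg_n=\sum_{t=1}^n\ip{w_t,g_t}+\nrm{\sum_{t=1}^n g_t},
\qquad
\Rad(g_{1:n})=\E_\eps\nrm{\sum_{t=1}^n\eps_tg_t},
\]
where the $\eps_t$ are independent uniform signs. Let $\D(\Bs)$ be the infimum of the constants $D$ for which a single deterministic strategy guarantees
\begin{equation}\label{eq:goal}
\Reg_n\le D\cdot\Rad(g_{1:n})\qquad\text{for all $n$ and all $g_{1:n}$.}
\end{equation}

If the gradients are given random signs, every strategy has expected regret $\Rad(g_{1:n})$. So \eqref{eq:goal} is within a factor $D$ of every achievable bound that ignores the signs of the gradients, on every sequence. It also covers supervised learning with a convex $1$-Lipschitz loss $\ell$. One predicts $\hat y_t=\ip{w_t,x_t}$ and sets $g_t=\ell'(\hat y_t,y_t)x_t$. By convexity and the contraction principle, the supervised regret is at most $D\,\Rad(g_{1:n})\le D\,\Rad(x_{1:n})$.

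The main theorem of \citet[Theorem 3]{FRS17} gives a randomized supervised strategy with expected regret
\begin{equation}\label{eq:frs}
O\Big(\Cu_q(\Bs)\cdot\E\big[\Rad(g_{1:n})+\max_t\nrm{x_t}\log n\big]\Big),
\end{equation}
where $\Cu_q(\Bs)$ is a UMD constant of the space. Consider $S_p^d$, the real $d\times d$ matrices with the Schatten $p$-norm. For the trace norm, $p=1$, the UMD constant has order $\log d$, so \eqref{eq:frs} cannot give a dimension-free bound. That paper also has no efficient algorithm for Schatten norms with $p\neq2$, because the Burkholder function it requires was not available. Two questions remain.
\begin{itemize}
\item \textbf{Must the factor in \eqref{eq:goal} grow with the dimension for the trace norm?}
\item \textbf{Can the best factor be attained in polynomial time?}
\end{itemize}
The first part of our main theorem answers both.

\begin{theorem}\label{thm:main}
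The following hold with absolute constants.
\begin{enumerate}
\item For all $d$ and $p\in[1,2]$, Algorithm~\ref{alg:main} achieves \eqref{eq:goal} on $S_p^d$ with $D=O(1)$. Round $t$ can be implemented in time $\mathrm{poly}(d,\log t)$.
\item For every Banach space and every $q\in[1,\infty)$, $\D(\Bs)=O(\Cu_q(\Bs))$.
\item For all $d$ and $p\in[1,\infty]$, $\D(S_p^d)=\Theta(\min\{p,\log 2d\})$.
\end{enumerate}
\end{theorem}

Part 1 is the principal contribution and occupies Sections~\ref{sec:burk}--\ref{sec:alg}. It leads to a new martingale inequality: the trace class, which is not UMD, satisfies one-sided decoupling (Theorem~\ref{thm:decoupling}). Part 2 removes the additive term and the randomization from \eqref{eq:frs}, and extends the bound to online linear optimization. Parts 2 and 3 use standard methods once Part 1 is available, and are treated in Section~\ref{sec:general}. Proofs not given in the text are in Appendix~\ref{app:proofs}.

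\section{Background}\label{sec:background}

\paragraph{Definitions}
We write $\nrm{X}_p$ for the Schatten norm of a possibly rectangular matrix, $\ip{X,Y}=\tr X^\top Y$, and $p'$ for the conjugate exponent. Matrix gradients are written $G_t\in\R^{d\times d}$; rectangular problems can be padded with zeros. For $p\in[1,2]$ and $M\succeq0$, put
\[
N(M)=(\tr M^{p/2})^{1/p},\qquad\text{so that } N(XX^\top)=\nrm{X}_p .
\]
The \emph{row-plus-column norm} of a sequence is
\begin{equation}\label{eq:rc}
\RC_p(G_{1:n})=\inf_{G_t=A_t+B_t}\Big\{N\Big(\sum_tA_tA_t^\top\Big)+N\Big(\sum_tB_t^\top B_t\Big)\Big\}.
\end{equation}

\paragraph{The noncommutative Khintchine inequality}
There is an absolute constant $\kappa$ such that, for all $p\in[1,2]$, $d$ and $G_{1:n}$,
\begin{equation}\label{eq:khin}
\E_\eps\nrm{\sum_t\eps_tG_t}_p\le\RC_p(G_{1:n})\le\kappa\,\E_\eps\nrm{\sum_t\eps_tG_t}_p .
\end{equation}
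This is the theorem of \citet{LPP91} combined with Kahane's inequality; see \citet[Section 6]{PX03}. For $p=1$ one can take $\kappa=\sqrt3$ \citep{HM07}. These sources allow complex splittings, but taking real parts does not increase \eqref{eq:rc}.

\paragraph{UMD constants}
For $q\in(1,\infty)$, $\Cu_q(\Bs)$ is the least $C$ such that $\E\nrm{\sum_t\theta_t\xi_t}^q\le C^q\,\E\nrm{\sum_t\xi_t}^q$ for all finite martingale difference sequences $(\xi_t)$ and all fixed signs $(\theta_t)$. The constant $\Cu_1(\Bs)$ is defined in the same way by
\[
\E\max_\tau\Big\|\sum_{t\le\tau}\theta_t\xi_t\Big\|\le C\,\E\max_\tau\Big\|\sum_{t\le\tau}\xi_t\Big\|.
\]
We use two known facts: $\Cu_1=O(\Cu_q)$ uniformly in $q$ \citep[Theorem 2]{FRS17}, and $\Cu_q(S_q^d)=O(q)$ for $q\ge2$ \citep{R02}. They are needed only for Parts 2 and 3.

\section{Deriving the algorithm: A Burkholder function for split gradients}\label{sec:burk}

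By \eqref{eq:khin}, our target is a regret bound of order $\RC_p$. Suppose first that each gradient arrives already split as $G_t=A_t+B_t$. For $P,Q\succeq0$ define
\begin{align*}
\Psi(S;P,Q)&=\min_{S_1+S_2=S}\big\{N(S_1S_1^\top+P)+N(S_2^\top S_2+Q)\big\},\\
\burk(S,P,Q)&=\Psi(S;P,Q)-3N(P)-3N(Q).
\end{align*}
For $p=1$, each term in the minimum is the one-sided potential of \citet{JMMM26}. Their infimal convolution handles both parts of the gradient with one prediction.

\begin{proposition}\label{prop:burk}
Let $p\in[1,2]$.
\begin{enumerate}
\item $\burk(0,0,0)=0$ and $\burk(S,P,Q)\ge\nrm{S}_p-3N(P)-3N(Q)$.
\item $\Psi(\cdot\,;P,Q)$ is convex and $1$-Lipschitz with respect to $\nrm{\cdot}_p$.
\item If $Z$ is an $\eta$-subgradient of $\Psi(\cdot\,;P,Q)$ at $S$, with $\eta\ge0$, then for all $A,B$,
\[
\burk(S+A+B,\,P+AA^\top,\,Q+B^\top B)\le\burk(S,P,Q)+\ip{Z,A+B}+\eta .
\]
\end{enumerate}
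\end{proposition}

Let $S_t=\sum_{s\le t}G_s$, $P_t=\sum_{s\le t}A_sA_s^\top$ and $Q_t=\sum_{s\le t}B_s^\top B_s$. Play $W_t=-Z_t$, where $Z_t$ is a subgradient of $\Psi(\cdot\,;P_{t-1},Q_{t-1})$ at $S_{t-1}$. Property 2 gives $\nrm{W_t}_{p'}\le1$. Summing Property 3 over $t$ and applying Property 1 gives
\begin{equation}\label{eq:splitregret}
\Reg_n\le3\big(N(P_n)+N(Q_n)\big).
\end{equation}
The difficulty is that the best splitting in \eqref{eq:rc} depends on the whole sequence, whereas the learner must split $G_t$ before round $t+1$.

\section{Log-determinant covers and online splitting}\label{sec:split}

For intuition, let the gradients be matrix units $e_ie_j^\top$, viewed as edges of a bipartite graph. A splitting charges each edge to its row or its column, and it is cheap when the charges fall on few vertices. This resembles online vertex cover, where taking \emph{both} endpoints of every uncovered edge loses only a factor of two. We develop a version of this greedy argument that needs no basis, and then run it at every dyadic scale.

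\subsection{A single scale}

For $U,V\succ0$ and $X=U^{-1/2}GV^{-1/2}$, define $\Delta_G(U,V)=\log\det(I+XX^\top)$. Equivalently,
\begin{equation}\label{eq:delta}
\Delta_G(U,V)=\log\frac{\det(U+GV^{-1}G^\top)}{\det U}=\log\frac{\det(V+G^\top U^{-1}G)}{\det V}.
\end{equation}
These two formulas show that $\Delta_G$ is nonincreasing in each argument. It measures how much of $G$ the pair $(U,V)$ leaves uncovered. The next lemma is the key fact about it.

\begin{lemma}[Supermodularity]\label{lem:super}
For $U,V\succ0$ and $P,Q\succeq0$,
\[
\Delta_G(U+P,V)+\Delta_G(U,V+Q)\le\Delta_G(U,V)+\Delta_G(U+P,V+Q).
\]
\end{lemma}

At scale $\lambda>0$, the best cover in hindsight has cost
\begin{equation}\label{eq:gamma}
\gamma_\lambda(G_{1:n})=\inf_{U,V\succeq I}\Big\{\log\det U+\log\det V+\sum_t\Delta_{G_t/\lambda}(U,V)\Big\}.
\end{equation}
The greedy cover starts from $U_0=V_0=I$ and enlarges both sides:
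\begin{equation}\label{eq:greedy}
U_t=U_{t-1}+\lambda^{-2}G_tV_{t-1}^{-1}G_t^\top,\qquad
V_t=V_{t-1}+\lambda^{-2}G_t^\top U_{t-1}^{-1}G_t .
\end{equation}
By \eqref{eq:delta}, the two sides grow at the same rate:
\[
c_\lambda(G_{1:n}):=\sum_t\Delta_{G_t/\lambda}(U_{t-1},V_{t-1})=\log\det U_n=\log\det V_n .
\]

\begin{lemma}\label{lem:greedy}
We have $c_\lambda\le\gamma_\lambda\le3c_\lambda$ and $\sum_t\ip{G_t,U_t^{-1}G_tV_t^{-1}}\le\lambda^2c_\lambda$.
\end{lemma}

\subsection{Combining the scales}

Let $\lambda_k=2^k$ for $k\in\mathbb Z$, and let $F_t=(\sum_{s\le t}\nrm{G_s}_2^2)^{1/2}$. Let $(U_t^k,V_t^k)$ be the result of running \eqref{eq:greedy} at scale $\lambda_k$ on the sequence $G_t\ind\{F_t>\lambda_k\}$. Set
\begin{equation}\label{eq:KJ}
\begin{aligned}
K_t^k&=\ind\{\lambda_k\ge F_t/d\}\Big(I+\sum_{j\ge k}(U_t^j-I)\Big)^{-1},\\
J_t^k&=\ind\{\lambda_k\ge F_t/d\}\Big(I+\sum_{j\ge k}(V_t^j-I)\Big)^{-1}.
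\end{aligned}
\end{equation}
These matrices lie between $0$ and $I$. They are nondecreasing in $k$ and nonincreasing in $t$. They equal $I$ when $\lambda_k\ge F_t$ and $0$ when $\lambda_k<F_t/d$. Our splitting is
\begin{equation}\label{eq:split}
A_t=\sum_k(K_t^k-K_t^{k-1})\,G_t\,J_t^k,\qquad
B_t=\sum_kK_t^{k-1}\,G_t\,(J_t^k-J_t^{k-1}).
\end{equation}
The two $k$th summands add up to $K_t^kG_tJ_t^k-K_t^{k-1}G_tJ_t^{k-1}$, so $A_t+B_t=G_t$. The rule uses only $G_{1:t}$ and does not depend on $p$.

\begin{theorem}[Online splitting]\label{thm:split}
For every sequence and every $p\in[1,2]$, the splitting \eqref{eq:split} satisfies
\[
N(P_n)+N(Q_n)\le280\,\RC_p(G_{1:n}).
\]
Moreover, the quantity $\Gamma=\sum_{k\in\mathbb Z}\lambda_k\gamma_{\lambda_k}$ satisfies $\frac19\RC_1\le\Gamma\le4\pi\,\RC_1$.
\end{theorem}

\section{Algorithm and applications}\label{sec:alg}

\begin{algo}\label{alg:main}
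Fix $p\in[1,2]$ and set $S_0=P_0=Q_0=0$. At time $t$:
\begin{enumerate}
\item Play $W_t=-Z_t$, where $Z_t$ is a subgradient of $\Psi(\cdot\,;P_{t-1},Q_{t-1})$ at $S_{t-1}$.
\item Receive $G_t$. Update $(U^k,V^k)$ by \eqref{eq:greedy} for each $k$ with $F_t/d\le\lambda_k<F_t$. A scale entering this window starts from $(I,I)$, and a scale leaving it is discarded.
\item Compute $A_t,B_t$ from \eqref{eq:KJ} and \eqref{eq:split}, and update $S_t,P_t,Q_t$.
\end{enumerate}
\end{algo}

The algorithm has no learning rate, and needs neither the horizon nor a bound on the gradients. The following is Part 1 of Theorem~\ref{thm:main} with explicit constants.

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:main} plays in the unit ball of $S_{p'}^d$, and for all $n$ and $G_{1:n}$,
\[
\Reg_n\le840\,\RC_p(G_{1:n})\le840\,\kappa\,\Rad(G_{1:n}).
\]
It stores $O(\log 2d)$ matrices, and Steps 2 and 3 take $O(d^3\log 2d)$ arithmetic operations. Step 1 can be carried out approximately with $\mathrm{poly}(d,\log t)$ scalar operations and singular value decompositions, at the price of replacing $840$ by $1120$.
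\end{theorem}

\subsection{Learning over the spectral norm ball}

Take $p=1$. One-sided Shampoo \citep{Xie25,An25} and its projection-free variants \citep{JMMM26,K26} have regret bounds of order $\tr(\sum_tG_tG_t^\top)^{1/2}$, or of order $\tr(\sum_tG_t^\top G_t)^{1/2}$ when run on the transposes. These are the values of the two trivial splittings in \eqref{eq:rc}. So Theorem~\ref{thm:alg} is always within a constant of the better of the two bounds. It can be much smaller than both.

\begin{example}
Let each of the $2d-1$ matrix units in the first row or first column appear $m$ times, in any order and with any signs. Both one-sided quantities equal $\sqrt m(\sqrt d+d-1)\ge d\sqrt m$. Assigning the first row to $A$ and the remaining units to $B$ shows that $\RC_1\le2\sqrt{dm}$.
\end{example}

\subsection{Decoupling in the trace class}

Two sequences $(\xi_t)$ and $(\xi'_t)$ adapted to a filtration $(\mathcal F_t)$ are \emph{tangent} if $\xi_t$ and $\xi'_t$ have the same conditional law given $\mathcal F_{t-1}$. The sequence $(\xi'_t)$ is \emph{decoupled} if, conditionally on some $\sigma$-field, its terms are independent and have these same conditional laws. \citet[Problem 16]{CV07} asked whether, in the trace class $S_1$, the moments of a martingale are dominated by those of its decoupled version. The answer is yes.

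\begin{theorem}\label{thm:decoupling}
There is an absolute constant $C$ with the following property. Let $(\xi_t)_{t\le n}$ be an integrable martingale difference sequence in the trace class on real or complex $\ell_2$, and let $(\xi'_t)_{t\le n}$ be a decoupled tangent sequence. Then
\[
\E\nrm{\sum_t\xi_t}_1\le C\,\E\,\E_\eps\nrm{\sum_t\eps_t\xi_t}_1
\qquad\text{and}\qquad
\E\nrm{\sum_t\xi_t}_1\le C\,\E\nrm{\sum_t\xi'_t}_1 .
\]
\end{theorem}

By \citet[Theorem 10]{CV07}, the second inequality implies its analogue for every moment $q\in[1,\infty)$, with a constant depending on $q$. This is the decoupling property in their question.

\section{Beyond matrix norms: Necessary and sufficient conditions}\label{sec:general}

For a general norm, the best constant is given exactly by a probabilistic inequality. Its drift term accounts for the requirement that the learner play inside the dual ball.

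\begin{theorem}\label{thm:general}
Let $\Bs$ be a Banach space and $D\ge0$. A deterministic strategy achieving \eqref{eq:goal} exists if and only if every finite sequence of finitely valued random vectors $\xi_t\in\Bs$ satisfies
\begin{equation}\label{eq:criterion}
\E\nrm{\sum_t\xi_t}\le\E\sum_t\big\|\E[\xi_t\mid\xi_{1:t-1}]\big\|+D\cdot\E\,\Rad(\xi_{1:n}).
\end{equation}
If $\Cu_1(\Bs)<\infty$, then \eqref{eq:criterion} holds with $D=4\Cu_1(\Bs)$.
\end{theorem}

Since $\Cu_1=O(\Cu_q)$, Part 2 of Theorem~\ref{thm:main} follows. Part 3 then shows when the UMD constant is the right answer for Schatten norms. It has the correct order for $p\ge2$. For $p<2$, its growth as $p\to1$ does not reflect any difficulty in the learning problem.

\section{Discussion and further directions}

We showed that the splitting in the noncommutative Khintchine inequality can be chosen online at constant cost. This gives efficient, dimension-free empirical Rademacher bounds for all Schatten norms with $p\le2$.

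\paragraph{Related work in online learning}
\citet[Theorem 6]{FRS17} showed that a one-sided decoupling inequality characterizes such bounds for the absolute loss, but did not establish it for the trace norm with a dimension-free constant. Theorem~\ref{thm:general} is a variant of that characterization, proved by the relaxation method of \citet{FRS15}. \citet{FRS18} use Burkholder functions of second-moment statistics to obtain an efficient algorithm at the other endpoint, $p=\infty$, where no splitting arises. The recursion \eqref{eq:greedy} is a cumulative form of the coupled update in KL-Shampoo \citep{Lin25}, which is related to the flip-flop iteration for matrix normal models \citep{D99}. Our contribution to it is the competitive analysis in Lemmas~\ref{lem:super} and~\ref{lem:greedy}. The last inequality of Lemma~\ref{lem:greedy} is the usual log-determinant telescoping \citep{HAK07}.

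\paragraph{Related work in probability}
The triangular form of \eqref{eq:split} follows \citet{R05}, who splits a noncommutative martingale using Cuculescu projections at dyadic levels. That construction gives a weak-type bound at $p=1$ and constants that diverge as $p\to1$. We replace the projections by the matrices \eqref{eq:KJ}, which ignore the signs of the increments. Our passage from the norms $\nrm{\cdot}_1$ and $\nrm{\cdot}_2$ to intermediate $p$ is the standard real interpolation argument. The first inequality in Theorem~\ref{thm:decoupling} is the first-moment form of the UMD$^-$ property of \citet{G90}; see \citet{vN26} for recent work on it. Decoupling for commutative $L_1$ is due to \citet{CV07}. For large $p$, the dyadic noncommutative Burkholder--Gundy inequality with the sharp order $\sqrt p$ appears in arXiv:2612.38625 (\emph{Sharp bounds for Schur multipliers of Marcinkiewicz type}, Theorem 3.1). Our lower bound of order $p$ uses non-dyadic increments, so Part 3 is a statement about \eqref{eq:goal} and not about supervised bounds in terms of $\Rad(x_{1:n})$.

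\paragraph{Computation}
We have not optimized the constants, and Step 1 solves a convex program. A version using only a few matrix factorizations per round would be of practical interest. For $p>2$, our upper bound is not constructive.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs from Section~\ref{sec:burk}}

\begin{proof}[Proof of Proposition~\ref{prop:burk}]
The two terms defining $\Psi$ are the Schatten norms of the block matrices $[S_1,P^{1/2}]$ and $[S_2^\top,Q^{1/2}]$. They are convex and $1$-Lipschitz in $S_1$ and $S_2$, and they dominate $\nrm{S_1}_p$ and $\nrm{S_2}_p$. So the minimum is attained, and Properties 1 and 2 hold.

The function $N$ is concave, being an increasing concave function of the concave function $\tr M^{p/2}$. For $M\succ0$ its gradient is $\frac12N(M)^{1-p}M^{p/2-1}$. The scalar factor is nonincreasing in $M$. So is the matrix factor, because $x^{p/2-1}$ is operator decreasing for $p\in[1,2]$. Integrating the gradient along a segment, and extending by continuity, gives
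\begin{equation}\label{eq:dr}
N(M+H)-N(M)\le N(P+H)-N(P)\qquad(M\succeq P\succeq0,\ H\succeq0).
\end{equation}

Write $G=A+B$, $\psi=\Psi(\cdot\,;P,Q)$ and $\delta=\delta_A+\delta_B$, where
\[
\delta_A=N(P+AA^\top)-N(P),\qquad\delta_B=N(Q+B^\top B)-N(Q).
\]
Let $(S_1,S_2)$ attain $\psi(S)$. By concavity and \eqref{eq:dr},
\[
\frac12\sum_\pm N\big((S_1\pm A)(S_1\pm A)^\top+P\big)\le N(S_1S_1^\top+P+AA^\top)\le N(S_1S_1^\top+P)+\delta_A .
\]
Adding the corresponding bound for $S_2\pm B$ gives $\psi(S+G)+\psi(S-G)\le2\psi(S)+2\delta$. Since $Z$ is an $\eta$-subgradient, $\psi(S-G)\ge\psi(S)-\ip{Z,G}-\eta$. Therefore
\[
\psi(S+G)\le\psi(S)+\ip{Z,G}+2\delta+\eta .
\]
Finally, applying \eqref{eq:dr} at a minimizer for $\psi(S+G)$ gives
\[
\Psi(S+G;P+AA^\top,Q+B^\top B)\le\psi(S+G)+\delta .
\]
The total of $3\delta$ is exactly the increase in $3N(P)+3N(Q)$. This proves Property 3.
\end{proof}

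\subsection{Proofs from Section~\ref{sec:split}}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
For $a,b\in[0,1]$ let
\[
T=\begin{pmatrix}U+aP&G\\-G^\top&V+bQ\end{pmatrix},\qquad f(a,b)=\Delta_G(U+aP,V+bQ).
\]
By the Schur complement formula, $\det T>0$ and
\[
f(a,b)=\log\det T-\log\det(U+aP)-\log\det(V+bQ).
\]
With $\Sigma=\mathrm{diag}(I,-I)$ we have $T^\top=\Sigma T\Sigma$, and hence $(T^{-1})^\top=\Sigma T^{-1}\Sigma$. So if $Y$ is the upper right block of $T^{-1}$, the lower left block is $-Y^\top$. It follows that
\[
\partial_a\partial_bf=-\tr\big(T^{-1}\,\mathrm{diag}(0,Q)\,T^{-1}\,\mathrm{diag}(P,0)\big)=\tr(YQY^\top P)\ge0 .
\]
Integrating over $[0,1]^2$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
By scaling, assume $\lambda=1$ and drop it from the notation. Fix $U=I+P$ and $V=I+Q$ with $P,Q\succeq0$. By \eqref{eq:delta} and \eqref{eq:greedy}, the following sums telescope:
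\begin{align*}
\sum_t\Delta_{G_t}(U_{t-1}+P,V_{t-1})&=\log\det(U_n+P)-\log\det U\ge c-\log\det U,\\
\sum_t\Delta_{G_t}(U_{t-1},V_{t-1}+Q)&=\log\det(V_n+Q)-\log\det V\ge c-\log\det V.
\end{align*}
Add these and apply Lemma~\ref{lem:super} in each round. By monotonicity of $\Delta$,
\[
2c-\log\det U-\log\det V\le c+\sum_t\Delta_{G_t}(U_{t-1}+P,V_{t-1}+Q)\le c+\sum_t\Delta_{G_t}(U,V).
\]
Thus $c\le\gamma$. Choosing $(U,V)=(U_n,V_n)$ in \eqref{eq:gamma} and using monotonicity again gives $\gamma\le3c$.

Let $X=U_{t-1}^{-1/2}G_tV_{t-1}^{-1/2}$ have singular values $x_i$. Then $U_t=U_{t-1}^{1/2}(I+XX^\top)U_{t-1}^{1/2}$ and $V_t=V_{t-1}^{1/2}(I+X^\top X)V_{t-1}^{1/2}$. Hence
\[
\ip{G_t,U_t^{-1}G_tV_t^{-1}}=\sum_i\frac{x_i^2}{(1+x_i^2)^2}\le\sum_i\log(1+x_i^2)=\Delta_{G_t}(U_{t-1},V_{t-1}).
\]
Summing over $t$ completes the proof.
\end{proof}

For the rest of this subsection, fix $G_{1:n}$ and write $F=F_n$ and $\Gamma_m=\sum_{k\ge m}\lambda_k\gamma_{\lambda_k}$. Fix also an arbitrary splitting $G_t=A_t^\circ+B_t^\circ$, which may depend on the whole sequence. Let $P^\circ=\sum_tA_t^\circ A_t^{\circ\top}$ and $Q^\circ=\sum_tB_t^{\circ\top}B_t^\circ$, and let $\sigma_1,\dots,\sigma_{2d}$ be the square roots of their eigenvalues.

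\begin{lemma}\label{lem:gamma}
For all $\lambda>0$ and $m\in\mathbb Z$,
\[
\text{(a)}\quad\min\{1,F^2/\lambda^2\}\le\tfrac32\gamma_\lambda,
\qquad\qquad
\text{(b)}\quad\Gamma_m\le\sum_i\min\{6\sigma_i^2/\lambda_m,\ 4\pi\sigma_i\}.
\]
\end{lemma}

\begin{proof}
(a) Let $U,V\succeq I$ and $a=\det U\det V$, so that $a\ge\nrm{U}_\infty\nrm{V}_\infty\ge1$. Since $\det(I+XX^\top)\ge1+\nrm{X}_2^2$, the objective in \eqref{eq:gamma} is at least
\[
\log a+\sum_t\log\Big(1+\frac{\nrm{G_t}_2^2}{a\lambda^2}\Big)\ge\log\Big(a+\frac{F^2}{\lambda^2}\Big)\ge(\log2)\min\Big\{1,\frac{F^2}{\lambda^2}\Big\}.
\]
Now use $\log 2>2/3$.

(b) Take $U=I+P^\circ/\lambda^2$ and $V=I+Q^\circ/\lambda^2$. Since $U,V\succeq I$,
\[
\lambda^2\Delta_{G_t/\lambda}(U,V)\le\|U^{-1/2}G_tV^{-1/2}\|_2^2\le2\|U^{-1/2}A_t^\circ\|_2^2+2\|B_t^\circ V^{-1/2}\|_2^2 .
\]
Summing over $t$ gives $\gamma_\lambda\le\sum_i\varphi(\sigma_i^2/\lambda^2)$, where $\varphi(u)=\log(1+u)+2u/(1+u)$. As $\varphi(u)\le3u$, we have $\sum_{k\ge m}\lambda_k\varphi(\sigma^2/\lambda_k^2)\le6\sigma^2/\lambda_m$. As $\varphi$ is increasing, the same sum is at most $2\int_0^\infty\varphi(\sigma^2/s^2)\,ds=4\pi\sigma$.
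\end{proof}

The next lemma bounds the energy left uncovered at each scale and the effective dimension of the cover. Define
\[
\mathcal E_k=\lambda_k^{-2}\sum_t\ip{G_t,K_t^kG_tJ_t^k},\qquad r_k=\max\{\tr(I-K_n^k),\ \tr(I-J_n^k)\}.
\]

\begin{lemma}\label{lem:er}
For all $k,m\in\mathbb Z$, we have $\mathcal E_k\le\frac52\gamma_{\lambda_k}$ and $\sum_{j\ge m}\lambda_jr_j\le\frac72\Gamma_m$.
\end{lemma}

\begin{proof}
Replacing some gradients by zero does not increase $\gamma_\lambda$. So Lemma~\ref{lem:greedy} gives $\log\det U_n^k=\log\det V_n^k\le\gamma_{\lambda_k}$.

We have $K_t^k\preceq(U_t^k)^{-1}$ and $J_t^k\preceq(V_t^k)^{-1}$. By Lemma~\ref{lem:greedy}, the rounds with $F_t>\lambda_k$ therefore contribute at most $\gamma_{\lambda_k}$ to $\mathcal E_k$. The other rounds form an initial segment, and contribute at most $\min\{1,F^2/\lambda_k^2\}\le\frac32\gamma_{\lambda_k}$. This proves the first claim.

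For $M\succeq0$ we have $\tr(I-(I+M)^{-1})\le\log\det(I+M)$, and the right side is subadditive on positive semidefinite matrices. Hence
\[
r_k\le\sum_{j\ge k}\gamma_{\lambda_j}+d\,\ind\{\lambda_k<F/d\}.
\]
Summing the geometric series gives $\sum_{k\ge m}\lambda_kr_k\le2\Gamma_m+2F\,\ind\{\lambda_m<F\}$. If $\lambda_m<F$, let $l\ge m$ be the largest index with $\lambda_l<F$. By Lemma~\ref{lem:gamma}(a),
\[
\tfrac32\Gamma_m\ge\lambda_l+\sum_{j>l}F^2/\lambda_j=\lambda_l+F^2/\lambda_l\ge2F .
\]
This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Initial zero gradients have no effect, so assume $G_1\ne0$. Put $L_t^k=K_t^k-K_t^{k-1}\succeq0$ and $R_t^k=J_t^k$. The only property of $R_t^k$ we use is $0\preceq R_t^k\preceq J_t^k$. Consider the $d\times nd$ block matrices
\[
\bA=[A_1,\dots,A_n]=\sum_k\bA^k,\qquad\bA^k=[L_1^kG_1R_1^k,\ \dots,\ L_n^kG_nR_n^k].
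\]
Only finitely many $\bA^k$ are nonzero, and $N(P_n)=\nrm{\bA}_p$. Fix $m\in\mathbb Z$, and write $\bA^{>}=\sum_{k>m}\bA^k$ and $\bA^{\le}=\sum_{k\le m}\bA^k$.

\medskip\noindent\textbf{Large scales.}
Let $[Y_1,\dots,Y_n]$ have spectral norm at most one, so that $\sum_tY_tY_t^\top\preceq I$. By Cauchy--Schwarz,
\[
\sum_t\ip{Y_t,L_t^kG_tR_t^k}\le\Big(\sum_t\ip{Y_t,L_t^kY_t}\Big)^{1/2}\Big(\sum_t\ip{G_t,L_t^kG_t(R_t^k)^2}\Big)^{1/2}.
\]
Monotonicity in $t$ gives $L_t^k\preceq I-K_t^{k-1}\preceq I-K_n^{k-1}$, so the first sum on the right is at most $r_{k-1}$. Since $L_t^k\preceq K_t^k$ and $(R_t^k)^2\preceq R_t^k\preceq J_t^k$, the second is at most $\lambda_k^2\mathcal E_k$. By duality, $\|\bA^k\|_1\le\lambda_k\sqrt{r_{k-1}\mathcal E_k}$. Cauchy--Schwarz over $k$ and Lemma~\ref{lem:er} now give
\begin{equation}\label{eq:high}
\|\bA^{>}\|_1\le\Big(\sum_{k>m}\lambda_kr_{k-1}\Big)^{1/2}\Big(\sum_{k>m}\lambda_k\mathcal E_k\Big)^{1/2}\le\sqrt{7\cdot\tfrac52}\;\Gamma_m\le4.2\,\Gamma_m .
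\end{equation}

\medskip\noindent\textbf{Small scales.}
For $L,R\succeq0$, the map $X\mapsto LXR$ is self-adjoint and positive semidefinite for the trace inner product. Denote it by $L\otimes R$. For $k\le m$ we have $R_t^k\preceq J_t^m$, and $\sum_{k\le m}L_t^k=K_t^m$. So the map $\mathcal T_t=\sum_{k\le m}L_t^k\otimes R_t^k$ satisfies
\[
0\preceq\mathcal T_t\preceq K_t^m\otimes J_t^m\preceq\mathrm{Id}.
\]
In particular $\mathcal T_t^2\preceq\mathcal T_t\preceq K_t^m\otimes J_t^m$, and therefore
\begin{equation}\label{eq:low}
\|\bA^{\le}\|_2^2=\sum_t\nrm{\mathcal T_tG_t}_2^2\le\lambda_m^2\mathcal E_m\le\tfrac52\lambda_m\Gamma_m .
\end{equation}

\medskip\noindent\textbf{Interpolation.}
Given $\lambda>0$, choose $m$ with $\lambda_m\le\lambda<2\lambda_m$. Let $h_\lambda(x)=\min\{x^2,\lambda x\}$, and let $H=\sum_jh_\lambda(s_j)$, where the $s_j$ are the singular values of $\bA$. Let $Y$ be $\bA$ with its singular values clipped at $\lambda$. Then $\nrm{Y}_\infty\le\lambda$ and $\nrm{Y}_2^2\le H$, so
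\[
H=\ip{Y,\bA}\le\lambda\|\bA^{>}\|_1+\tfrac12H+\tfrac12\|\bA^{\le}\|_2^2 .
\]
By \eqref{eq:high} and \eqref{eq:low}, $H\le11\lambda\Gamma_m$. By Lemma~\ref{lem:gamma}(b),
\[
\lambda\Gamma_m\le\sum_i\min\{12\sigma_i^2,\ 4\pi\lambda\sigma_i\}\le4\pi\sum_ih_\lambda(\sigma_i).
\]
As $44\pi<140$, we obtain $\sum_jh_\lambda(s_j)\le140\sum_ih_\lambda(\sigma_i)$ for every $\lambda>0$. For $1<p<2$ we have the identity
\[
x^p=(p-1)(2-p)\int_0^\infty h_\lambda(x)\,\lambda^{p-3}\,d\lambda .
\]
Hence $\nrm{\bA}_p^p\le140\sum_i\sigma_i^p$, and this extends to $p\in\{1,2\}$ by continuity. It follows that $N(P_n)\le140\,(N(P^\circ)+N(Q^\circ))$.

\medskip\noindent\textbf{Conclusion.}
We have $B_t^\top=\sum_k(J_t^k-J_t^{k-1})G_t^\top K_t^{k-1}$ and $0\preceq K_t^{k-1}\preceq K_t^k$. So the whole argument applies to $[B_1^\top,\dots,B_n^\top]$, with the gradients transposed and $K$ and $J$ exchanged. It gives the same bound for $N(Q_n)$. Taking the infimum over $(A_t^\circ,B_t^\circ)$ proves the first assertion.

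For all sufficiently negative $m$ we have $\bA^{>}=\bA$. Thus \eqref{eq:high} and its counterpart for $B$ give $\RC_1\le8.4\,\Gamma$. Letting $m\to-\infty$ in Lemma~\ref{lem:gamma}(b) and taking the infimum over splittings gives $\Gamma\le4\pi\RC_1$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Since $F_t$ is nondecreasing, a discarded scale is never needed again in \eqref{eq:KJ}, and every scale above the window still has state $(I,I)$. So the algorithm computes \eqref{eq:split} exactly. The regret bound follows from \eqref{eq:splitregret}, Theorem~\ref{thm:split} and \eqref{eq:khin}. The window contains $O(\log2d)$ scales. Using running sums in \eqref{eq:KJ}, each needs $O(1)$ matrix products and inversions.

For Step 1, write each norm in $\Psi$ as a maximum over its dual ball and exchange the minimum and maximum. Minimizing over $S_1$ forces the multipliers of $S_1$ and $S_2$ to agree, which gives
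\[
\Psi(S;P,Q)=\max\Big\{\ip{Z,S}+\ip{Y,P^{1/2}}+\ip{Y',Q^{1/2}}\ :\ \|[Z,Y]\|_{p'}\le1,\ \|[Z^\top,Y']\|_{p'}\le1\Big\}.
\]
The feasible set does not depend on $S$. So the $Z$-component of any feasible $\eta$-optimal point is an $\eta$-subgradient, and it satisfies $\nrm{Z}_{p'}\le1$.

Let $\nu_t=N(P_{t-1})+N(Q_{t-1})$, and use accuracy $\eta_t=\nu_t/t^2$. If $\nu_t=0$, the objective vanishes and we play $0$. Since $\nu_1=0$, we have $\sum_{t\le n}\eta_t\le N(P_n)+N(Q_n)$. Thus the constant $3$ in \eqref{eq:splitregret} becomes $4$.

The feasible set contains the Euclidean unit ball of $\R^{3d^2}$ and lies in the ball of radius $\sqrt{2d}$. Two singular value decompositions give a separation oracle. Since $p\le2$, we have $\nrm{S_{t-1}}_2\le\sqrt t\,\nu_t$, so the objective vector has Euclidean norm $O(t^{5/2}\eta_t)$. The ellipsoid method therefore finds a feasible $\eta_t$-optimal point in $\mathrm{poly}(d,\log t)$ steps.
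\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoupling}]
First let the variables be real $d\times d$ matrices. Run Algorithm~\ref{alg:main} with $p=1$ on $G_t=\xi_t$. Use the subgradient of least Euclidean norm, which is a Borel function of the past. Then $W_t$ is bounded and predictable, so $\E\ip{W_t,\xi_t}=0$. Theorem~\ref{thm:alg} gives
\begin{equation}\label{eq:bdg}
\E\nrm{\sum_t\xi_t}_1\le840\,\E\,\RC_1(\xi_{1:n}).
\end{equation}
The first inequality follows from \eqref{eq:khin}.

For the second, fix $\lambda$ and let $(U'_t,V'_t)$ be the greedy cover \eqref{eq:greedy} of $\xi'$. Substituting $(U'_n,V'_n)$ into \eqref{eq:gamma} and using monotonicity of $\Delta$, we get pointwise
\[
\gamma_\lambda(\xi)\le2c_\lambda(\xi')+\sum_t\Delta_{\xi_t/\lambda}(U'_{t-1},V'_{t-1}).
\]
The pair $(U'_{t-1},V'_{t-1})$ is $\mathcal F_{t-1}$-measurable. By tangency, replacing $\xi_t$ by $\xi'_t$ leaves the expectation of each summand unchanged. Hence, by Lemma~\ref{lem:greedy},
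\[
\E\gamma_\lambda(\xi)\le3\,\E c_\lambda(\xi')\le3\,\E\gamma_\lambda(\xi').
\]
Multiply by $\lambda=\lambda_k$ and sum over $k$. The second assertion of Theorem~\ref{thm:split} gives $\E\,\RC_1(\xi)\le108\pi\,\E\,\RC_1(\xi')$. The $\xi'_t$ are conditionally independent and conditionally centered, so \eqref{eq:khin} and the symmetrization inequality give
\[
\E\,\RC_1(\xi')\le\kappa\,\E\,\Rad(\xi')\le2\kappa\,\E\nrm{\sum_t\xi'_t}_1 .
\]
Together with \eqref{eq:bdg}, this proves the second inequality.

Complex matrices reduce to real ones through the real-linear map $X+iY\mapsto\left(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right)$, which doubles the trace norm. In the trace class, compress every variable to its upper left $d\times d$ corner. This preserves the hypotheses. The compressions are contractive and converge in trace norm as $d\to\infty$, so dominated convergence completes the proof.
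\end{proof}

\subsection{Proofs from Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $\mu_t=\E[\xi_t\mid\xi_{1:t-1}]$.

\medskip\noindent\textbf{Necessity.}
Run the strategy on $\xi$, take expectations in \eqref{eq:goal}, and use $\E\ip{w_t,\xi_t}\ge-\E\nrm{\mu_t}$.

\medskip\noindent\textbf{Sufficiency.}
For a finite history $h$ of gradients with sum $s$, define
\[
\Rel(h)=\sup_\xi\,\E\Big[\Big\|s+\sum_j\xi_j\Big\|-\sum_j\nrm{\mu_j}-D\,\Rad(h,\xi)\Big].
\]
The supremum is over finite, possibly empty, sequences of finitely valued random vectors. The empty sequence gives $\Rel(h)\ge\nrm{s}-D\,\Rad(h)$. Since $\Rad(h,\xi)\ge\Rad(\xi)$, \eqref{eq:criterion} gives $\Rel(h)\le\nrm{s}$. In particular, $\Rel$ is finite and $\Rel(\emptyset)=0$.

Let $\zeta$ be finitely valued. On each event $\{\zeta=g\}$, follow $\zeta$ by a nearly optimal sequence for $\Rel(h,g)$, padded with zeros to a common length. This shows that
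\[
\min_{\nrm{w}_\star\le1}\E\big[\ip{w,\zeta}+\Rel(h,\zeta)\big]=\E\,\Rel(h,\zeta)-\nrm{\E\zeta}\le\Rel(h).
\]
The expectation on the left is affine in the law of $\zeta$. It is affine and weak$^*$ continuous in $w$, and the dual ball is weak$^*$ compact. By the Kneser--Fan minimax theorem, some $w$ in the ball satisfies $\ip{w,g}+\Rel(h,g)\le\Rel(h)$ for all $g\in\Bs$. Play this $w$ after history $h$. Telescoping gives \eqref{eq:goal} for every $n$.

\medskip\noindent\textbf{The UMD bound.}
Let the signs $\eps_t$ be independent of $\xi$, and put $T_t=\sum_{s\le t}\eps_s\xi_s$. Divide round $t$ into three steps: reveal $\eps_t$; reveal $\xi_t$ if $\eps_t=1$; reveal $\xi_t$ if $\eps_t=-1$. For this filtration,
\[
\eps_t\mu_t,\qquad\ind\{\eps_t=1\}(\xi_t-\mu_t),\qquad-\ind\{\eps_t=-1\}(\xi_t-\mu_t)
\]
are martingale differences. Every partial sum has the form $T_t$ or $T_{t-1}+\eps_t\mu_t$. The transforms by the periodic sign patterns $(1,1,-1)$ and $(-1,1,-1)$ average to $\sum_t(\xi_t-\mu_t)$. Therefore
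\[
\E\nrm{\sum_t(\xi_t-\mu_t)}\le\Cu_1\Big(\E\max_t\nrm{T_t}+\E\max_t\nrm{\mu_t}\Big).
\]
L\'evy's maximal inequality, applied conditionally on $\xi$, gives $\E\max_t\nrm{T_t}\le2\,\E\,\Rad(\xi)$. For the other term we argue as in the Davis decomposition. Let $a_t=\max_{s\le t}\nrm{\xi_s}$, with $a_0=0$. Then $\nrm{\mu_t}\le a_{t-1}+\E[a_t-a_{t-1}\mid\xi_{1:t-1}]$, so
\[
\E\max_t\nrm{\mu_t}\le\E a_n+\sum_t\E[a_t-a_{t-1}]=2\,\E a_n\le2\,\E\,\Rad(\xi).
\]
The triangle inequality now gives \eqref{eq:criterion} with $D=4\Cu_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only Part 3 remains. A single gradient with a random sign shows that $\D\ge1$. Together with Theorem~\ref{thm:alg}, this settles $p\le2$.

Let $p\ge2$ and $q=\min\{p,\max\{2,\log d\}\}$. On $\R^{d\times d}$ we have $\nrm{X}_p\le\nrm{X}_q\le e\nrm{X}_p$. By Theorem~\ref{thm:general} and the facts in Section~\ref{sec:background},
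\[
\D(S_p^d)\le4\Cu_1(S_p^d)\le4e\,\Cu_1(S_q^d)=O(q).
\]

For the lower bound we use the elimination construction familiar from prediction with expert advice. Let $m=\min\{d,\lfloor e^p\rfloor\}$, with $m=d$ if $p=\infty$. Identify $\R^m$ with diagonal matrices, so that $\nrm{x}_p\le e\nrm{x}_\infty$. Start with $\mathcal I=\{1,\dots,m\}$. While $k=|\mathcal I|\ge2$, draw $i$ uniformly from $\mathcal I$, output $\xi_t=\frac1k\ind_{\mathcal I}-e_i$, and delete $i$ from $\mathcal I$.

These vectors are martingale differences. The surviving coordinate of $\sum_t\xi_t$ equals $\sum_{k=2}^m1/k$. Each coordinate of $\sum_t\eps_t\xi_t$ differs by at most $1$ from a partial sum of $\sum_{t<m}\eps_t/(m-t+1)$. By L\'evy's inequality,
\[
\Rad(\xi)\le e\Big(1+2\Big(\sum_{k\ge2}k^{-2}\Big)^{1/2}\Big)\le3e .
\]
Hence \eqref{eq:criterion} forces $\D(S_p^d)\ge\frac1{3e}\sum_{k=2}^m1/k$. Combined with $\D\ge1$, this gives $\D(S_p^d)=\Omega(\min\{p,\log2d\})$.
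\end{proof}

\end{document}
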